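# Averaged deviations of processes with the $k$-dimensional distributions of an Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary processes that have the same $k$-dimensional distributions as some Ornstein–Uhlenbeck process driven by a martingale. For the largest deviation from the average over $n+1$ equidistant points of a fixed interval, we estimate the best constant in the tail bound of order $x^{-q}$, $q>1$. It has order $\ln^2 n$ for $k=2$. For every fixed $k\ge3$, it lies between constant multiples of $\ln n/\ln\ln n$ and $\ln n$. Corresponding estimates hold in every Orlicz space. For each $k$, we also construct a process of this kind that is almost surely unbounded on every interval.

## 1 Introduction

This paper asks how well the averaged deviation
$$
\mathcal D_n(X)=\max_{0\le i\le n}\Big|X(t_i)-\frac1{n+1}\sum_{l=0}^nX(t_l)\Big|,\qquad t_i=\frac{iT}{n},
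$$
can be estimated from distributions of bounded dimension, when $X$ has covariance proportional to $e^{-\tau|t-s|}$.

Yamnenko [15] estimated averaged deviations of Orlicz processes by majorizing measures. General bounds by this method are due to Talagrand [14] and Bednorz [1]. The method uses only two-dimensional distributions. For the covariance $e^{-\tau|t-s|}$, the bounds of [1, 14] give
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\le Cx^{-2}\ln^2n, \tag{1}
$$
as does the Rademacher–Menshov inequality [8]. Theorem 5 of [15] asserts a bound of order $x^{-2}$ on the whole interval. Doob's inequality gives such a bound when $X$ solves the Langevin equation with martingale noise. That second-order information cannot suffice is implicit in Menshov's divergent orthogonal series [8]; see also Hahn and Klass [5].

Several authors have studied intermediate amounts of information. Chentsov [4] obtained path regularity from three-dimensional distributions. His criterion covers every process with the three-dimensional distributions of a square-integrable Lévy-driven Ornstein–Uhlenbeck process. Benjamini, Kozma, and Romik [2] constructed anomalous random walks with $k$-wise independent steps. Narayanan [10] showed that pairwise independent steps can attain the Rademacher–Menshov bound, whereas 4-wise independence gives a Kolmogorov-type maximal inequality. Nelson [11] studied sequences that satisfy the martingale identity for pairs of indices. Pitman [13] showed that one-dimensional distributions need not determine whether a martingale converges.

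We assume that all $k$-dimensional distributions of $X$ are exactly those of a stationary solution of the Langevin equation with martingale noise. Our results are as follows.

- For $k=2$, the order in (1) cannot be improved.
- For each fixed $k\ge3$, the factor $\ln^2n$ can be replaced by $\ln n$, but by nothing of smaller order than $\ln n/\ln\ln n$.
- No finite $k$ implies sample boundedness, even within a prescribed Orlicz space. Thus Theorem 5 of [15] fails under each of these stronger assumptions.

The main step is Theorem 2. It gives a martingale that rarely reaches the level $1$, and a sequence with the same $k$-dimensional distributions that reaches this level with probability close to one. In all lower bounds, the driving martingale is part of the construction. We do not close the gap of $\ln\ln n$.

## 2 The classes $\mathcal O_k$. Basic definitions

Throughout, $\tau,T>0$ are fixed and $U$ is an Orlicz $N$-function. That is, $U$ is even, convex and positive off zero, and $U(x)/x$ tends to $0$ at zero and to $\infty$ at infinity. The ratio $U(x)/x$ increases for $x>0$. The space $L_U(\Omega)$ has the norm $\|\xi\|_U=\inf\{r>0:\mathbf EU(\xi/r)\le1\}$.

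**Definition 1.** Two random sequences or processes are *$k$-equivalent* if their joint distributions at any $k$ times coincide.

**Definition 2.** A strictly stationary, square-integrable càdlàg process $\{Y(t),t\in\mathbb R\}$ is an *Ornstein–Uhlenbeck process driven by a martingale* if $e^{\tau t}Y(t)$ is a martingale. For $k\ge2$, the class $\mathcal O_k$ consists of the strictly stationary processes that are $k$-equivalent to such a process.

The classes $\mathcal O_k$ decrease with $k$. Each $X\in\mathcal O_k$ is centered and has covariance $e^{-\tau|t-s|}\mathbf EX(0)^2$. With unit variance, it is a generalized Ornstein–Uhlenbeck process in the sense of [15].

Let $\{M(t),t\ge0\}$ be a jointly measurable process. Take a Poisson process of rate $\tau$ on $\mathbb R$, called the *clock*, and attach an independent copy $M^g$ of $M$ to each of its points $g$. Let $g(t)$ be the last point not exceeding $t$, and put
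$$
\widehat M(t)=M^{g(t)}\big(t-g(t)\big).
$$

**Lemma 1.** *Let $M$ be a càdlàg martingale, bounded in $L_2$, with $M(0)=0$. Let $M'$ be jointly measurable and $k$-equivalent to $M$. Then $\widehat{M'}$ is $k$-equivalent to $\widehat M$, belongs to $\mathcal O_k$, and satisfies $\|\widehat{M'}(0)\|_U\le\sup_t\|M(t)\|_U$.*

*Proof.* The marked clock is invariant under shifts, so both processes are strictly stationary. Given the clock, any $k$ observations involve independent copies, each observed at no more than $k$ fixed times. This gives the $k$-equivalence and the norm bound.

Now let $s<t$, and condition on the clock and on $\widehat M$ up to time $s$. With probability $e^{-\tau(t-s)}$, the clock has no point in $(s,t]$ and the current martingale continues. Otherwise $\widehat M(t)$ is a value of a new centered copy. Hence the conditional mean of $\widehat M(t)$ is $e^{-\tau(t-s)}\widehat M(s)$. ∎

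## 3 Distribution of deviations of processes from the classes $\mathcal O_2$ and $\mathcal O_3$

Part b) of the next lemma combines two classical devices: minima of adjacent increments [3, 4] and the counting of martingale oscillations by stopping times [9].

**Lemma 2.** *Let $\eta_0,\dots,\eta_n$ be a martingale with $\mathbf EU(\eta_n)\le1$, where $n\ge2$. Let $K=\lceil\log_2n\rceil$ and $b>0$.*

*a) If $(\xi_i)$ is 2-equivalent to $(\eta_i)$, then $\mathbf P\{\max_i|\xi_i|\ge2b\}\le12K^2/U(b)$.*

*b) If $(\xi_i)$ is 3-equivalent to $(\eta_i)$, then $\mathbf P\{\max_i|\xi_i|\ge2b\}\le144K/U(b)$.*

*Proof.* By repeating the last terms, we may assume $n=2^K$. Put
$$
\psi(y)=\operatorname{sgn}(y)\min\{(|y|-b)_+,b\},\qquad \varphi(y)=\int_0^y\psi(u)\,du,\qquad v=2\mathbf E\varphi(\eta_n).
$$
Since $\varphi(y)\le b|y|\mathbf 1_{\{|y|>b\}}\le b^2U(y)/U(b)$, we have $v\le2b^2/U(b)$. Since $0\le\psi'\le1$ almost everywhere,
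$$
\big(\psi(z)-\psi(y)\big)^2\le2\big(\varphi(z)-\varphi(y)-\psi(y)(z-y)\big).
$$
It follows that $\mathbf E\psi(\eta_i)^2\le v$. By optional stopping, it also follows that
$$
\mathbf E\sum_l\big(\psi(\eta_{\sigma_{l+1}})-\psi(\eta_{\sigma_l})\big)^2\le v \tag{2}
$$
for any stopping times $\sigma_0\le\sigma_1\le\dots\le n$.

Let $z_i=\psi(\xi_i)$. We must estimate $\mathbf P\{\max_i|z_i|\ge b\}$. For a dyadic interval $I\subset[0,n]$ of length at least $2$, let $\mu_I$ be the smaller of the absolute increments of $z$ over the two halves of $I$. For $1\le l\le K$, let $S_l$ be the maximum of $\mu_I$ over intervals of length $2^l$. Put $S_0=\max\{|z_0|,|z_n|\}$.

At the midpoint of $I$, the value of $|z|$ exceeds the larger endpoint value by at most $\mu_I$. Therefore
$$
\max_i|z_i|\le S_0+S_1+\dots+S_K,\qquad \mathbf ES_0^2\le2v. \tag{3}
$$

a) By (2) with deterministic times and by 2-equivalence, $\mathbf ES_l^2\le v$ for $l\ge1$. So (3) gives $\mathbf E\max_i z_i^2\le(K+\sqrt2)^2v\le6K^2v$, and Chebyshev's inequality applies.

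b) Let $V_\varepsilon(I)$ be the number of dyadic intervals $J\subset I$ with $\mu_J>\varepsilon$. Let $N_\varepsilon(I)$ be the largest number of nonoverlapping subintervals of $I$ over which the absolute increment exceeds $\varepsilon$. Then
$$
V_\varepsilon(I)\le(N_\varepsilon(I)-1)_+ .
$$
This follows by induction on the length of $I$. Indeed, $N_\varepsilon$ is superadditive, and $\mu_I>\varepsilon$ forces $N_\varepsilon\ge1$ on both halves of $I$.

Write $V_\varepsilon=V_\varepsilon([0,n])$. This is a sum of functions of three terms of the sequence, so its mean can be computed with $\psi(\eta_i)$ in place of $z_i$. Starting from time $0$, stop whenever $\psi(\eta_i)$ differs by more than $\varepsilon/2$ from its value at the preceding stop. If the absolute increment over $[i,j]$ exceeds $\varepsilon$, then $(i,j]$ contains a stop. Hence (2) gives $\mathbf EV_\varepsilon\le4v/\varepsilon^2$.

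If $S_1+\dots+S_K\ge b/2$, then
$$
\frac b4\le\sum_I\Big(\mu_I-\frac b{4K}\Big)_+=\int_{b/(4K)}^\infty V_\varepsilon\,d\varepsilon .
$$
By Markov's inequality, this event has probability at most $64Kv/b^2$. Also, $\mathbf P\{S_0\ge b/2\}\le8v/b^2$. The sum is at most $72Kv/b^2\le144K/U(b)$. ∎

**Theorem 1.** *Let $X\in\mathcal O_k$ with $\|X(0)\|_U\le1$, and let $n\ge2$ and $K=\lceil\log_2n\rceil$. Then, for all $x>0$,*
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\le\frac1{U(e^{-\tau T}x/4)}\cdot
\begin{cases}12K^2,&k=2,\\ 144K,&k\ge3.\end{cases}
$$

*Proof.* Let $Y$ be the process from Definition 2. Apply Lemma 2 to $\eta_i=e^{\tau(t_i-T)}Y(t_i)$ and $\xi_i=e^{\tau(t_i-T)}X(t_i)$, and use $\mathcal D_n(X)\le2e^{\tau T}\max_i|\xi_i|$. ∎

## 4 Sequences with the $k$-dimensional distributions of a martingale

We first describe the idea. An excursion of the simple random walk encodes a critical branching process (Harris [6]). We spread the subexcursions over many time slots, so that $k$-dimensional distributions become polynomials of degree at most $k$ in the probability that a slot is occupied. As in the polynomial method for Boolean functions [12], bounded degree controls derivatives. This lets us replace a random number of subexcursions with mean one by exactly one subexcursion, at a cost $O(H^{-2})$. After $H$ levels, the total cost is $O(H^{-1})$ and the excursion has height $H$.

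Fix integers $k\ge2$ and $H\ge4$, and put $N=9H$. A *word* is a finite sequence of integers from $[-10H,10H]$. The word with the single letter $y$ is written $[y]$. We identify a word with its unit mass, write concatenation as a product, and extend this product bilinearly to signed measures.

For signed measures on words of the same length, we write $\sigma\equiv\sigma'$ if their projections on every set of at most $k$ coordinates coincide. This relation is preserved by linear combinations and by multiplication on either side by a fixed measure.

**Definition 3.** Let $\sigma$ be a positive measure on words $x_1\dots x_\ell$, and let $y\in\{0,\dots,H\}$. The *cost* $c_y(\sigma)$ is the least $c$ such that $\sigma\le cP$ for some probability law $P$ on words under which $y,x_1,\dots,x_\ell$ is a martingale. The cost is infinite if there is no such $c$.

A finite cost is attained, because these laws $P$ form a compact set.

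**Lemma 3.**

*a) The cost is monotone, positively homogeneous and subadditive, and $c_y([y]^\ell)=1$.*

*b) If all words charged by $\sigma$ end in $z\in\{0,\dots,H\}$, then $c_y(\sigma\sigma')\le c_y(\sigma)c_z(\sigma')$.*

*c) $c_y([y\pm1])\le1+1/N$.*

*d) If $0<y<H$, $a\ge1$, $c_{y+1}(\sigma_+)\le a$ and $c_{y-1}(\sigma_-)\le1$, then*
$$
c_y\big([y+1]\sigma_++[y-1]\sigma_-\big)\le a+1+\frac{a-1}N .
$$

*Proof.* Part a) holds because mixtures of martingale laws are martingale laws. For b), run the first dominating martingale. If it ends in $z$, continue with the second, and otherwise stay constant. For c), give the steps $\pm1$ and $\mp N$ the weights $1$ and $1/N$.

For d), give the first steps $+1$, $-1$, $-N$ the weights $a$, $1$, $(a-1)/N$. The weighted sum of the steps is zero. Continue with the dominating martingales in the first two cases, and stay constant in the third. ∎

Put $L=H^3+H^2$ and $\rho=1/(H+1)$. Let $s$ be uniform on $\{0,\dots,H^3-1\}$. Let $G$ be independent of $s$, with $\mathbf P\{G=i\}=\rho(1-\rho)^i$ for $i\ge0$, and put $r=\min\{G,H^2\}$. Then $s+r<L$, and
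$$
\mathbf Er=H(1-\delta),\qquad \mathbf Er^2\le3H^2,\qquad \mathbf E\Big(1+\frac1{2H}\Big)^r\le2, \tag{4}
$$
where $\delta=(1+1/H)^{-H^2}\le2^{-H}\le H^{-2}$.

We define probability laws $\pi_j$ on words of length $\ell_j$ that begin with $j$ and end with $j-1$. Start with $\pi_H=[H][H-1]$ and $\ell_H=2$. For $j=H-1,\dots,1$, write $o=[j]^{\ell_{j+1}}$ and $\bar o=[j-1]^{\ell_{j+1}}$, and put
$$
\Phi_j(\theta)=\mathbf E\Big([j]\,o^s\,\big((1-\theta)o+\theta\pi_{j+1}\big)^r\,\bar o^{\,L-s-r}\Big),\qquad \pi_j=\Phi_j(1/H). \tag{5}
$$
Here $0\le\theta\le1$, and the expectation is over $s$ and $r$. After its first letter, such a word consists of $L$ *slots* of length $\ell_{j+1}$. Thus $\ell_j=1+L\ell_{j+1}$ and $\ell_1\le H^{4H}$.

**Lemma 4.** *We have $c_{j-1}(\pi_j)\le1+1/(2H)$ for $1\le j\le H$, and $c_{j-1}(\Phi_j(\theta))\le3$ for $1\le j<H$ and $0\le\theta\le1$.*

*Proof.* Write $\pi_j=[j]\pi_j^*$ and $v_j=(2H-j)/(HN)$, so that $1/N\le v_j\le2/N$. We show by downward induction that
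$$
c_j(\pi_j^*)\le1+v_j. \tag{6}
$$
For $j=H$, this is Lemma 3 c).

Let $j<H$ and fix $s$. For $0\le i\le H^2$, let $\alpha_i$ be the conditional law, given $r\ge i$, of the part of the word after its first $s+i$ slots. Then $\alpha_{H^2}$ is a constant word with the letter $j-1$, so $c_j(\alpha_{H^2})\le1+1/N\le1+v_j$. For $i<H^2$, the identity $(1-\rho)/H=\rho$ gives
$$
\alpha_i=\rho\big([j+1]\pi_{j+1}^*\alpha_{i+1}+\bar o^{\,L-s-i}\big)+(1-2\rho)\,o\,\alpha_{i+1}.
$$
Suppose that $c_j(\alpha_{i+1})\le1+v_j$, and put $a=(1+v_{j+1})(1+v_j)\le1+5/N$. By Lemma 3,
$$
c_j(\alpha_i)\le\rho\Big(a+1+\frac{a-1}N\Big)+(1-2\rho)(1+v_j).
$$
This is at most $1+v_j$, because
$$
a+1+\frac{a-1}N-2(1+v_j)=v_{j+1}-v_j+v_jv_{j+1}+\frac{a-1}N\le\frac{-9+4+5}{N^2}=0 .
$$
Hence $c_j(\alpha_0)\le1+v_j$. Averaging $o^s\alpha_0$ over $s$ proves (6).

It follows that $c_{j-1}(\pi_j)\le(1+1/N)(1+2/N)\le1+1/(2H)$. Each of the $r$ middle factors in (5) therefore has cost at most $1+1/(2H)$. By (4), $c_{j-1}(\Phi_j(\theta))\le2(1+1/N)^2\le3$. ∎

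For a signed measure $\sigma$ on words of length $\ell_{j+1}$ that end in $j$, put
$$
\mathcal A_j\sigma=\frac1H\,\mathbf E\sum_{i=1}^r[j]\,o^{s+i-1}\,\sigma\,o^{r-i}\,\bar o^{\,L-s-r}.
$$
The operator $\mathcal A_j$ is linear and positive. It preserves $\equiv$ and multiplies total mass by $1-\delta$. By Lemma 3, for positive $\sigma$,
$$
c_{j-1}(\mathcal A_j\sigma)\le(1+1/N)^2c_j(\sigma). \tag{7}
$$

**Lemma 5.** *There is a constant $\Gamma_k$, depending only on $k$, such that for $1\le j<H$,*
$$
\pi_j\equiv\mathcal A_j\pi_{j+1}+R_j,\qquad c_{j-1}(|R_j|)\le\Gamma_kH^{-2},
$$
*where $R_j$ is a signed measure on words that end in $j-1$.*

*Proof.* Any $k$ coordinates meet at most $k$ of the $r$ middle factors in (5), and every other factor has total mass one. So each projection of $\Phi_j(\theta)$ on at most $k$ coordinates is a polynomial in $\theta$ of degree at most $k$.

Let $p_0,\dots,p_k$ be the Lagrange basis for the nodes $0,1/k,\dots,1$. Put $\gamma_l=p_l(1/H)-p_l(0)-p_l'(0)/H$. Then
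$$
\pi_j\equiv\Phi_j(0)+\frac1H\Phi_j'(0)+\sum_{l=0}^k\gamma_l\Phi_j(l/k).
$$
Taylor's formula gives $\sum_l|\gamma_l|\le\Gamma_k'H^{-2}$, where $\Gamma_k'=\sum_l\max_{[0,1]}|p_l''|$.

Differentiating (5), we find
$$
\Phi_j(0)+\frac1H\Phi_j'(0)=\mathcal A_j\pi_{j+1}+B_j,\qquad B_j=\mathbf E\Big(\Big(1-\frac rH\Big)[j]\,o^{s+r}\,\bar o^{\,L-s-r}\Big).
$$
The word in $B_j$ depends only on $s+r$. Given $r$, the difference between the laws of $s+r$ and $s$ has total variation at most $2r/H^3$. By (4), the total mass of $|B_j|$ is therefore at most
$$
\Big|\mathbf E\Big(1-\frac rH\Big)\Big|+\frac2{H^3}\,\mathbf E\Big(r+\frac{r^2}H\Big)\le\delta+\frac8{H^2}\le\frac9{H^2}.
$$
Each word charged by $B_j$ has cost at most $(1+1/N)^2\le10/9$. By Lemma 4, the measure $R_j=B_j+\sum_l\gamma_l\Phi_j(l/k)$ satisfies the assertion with $\Gamma_k=10+3\Gamma_k'$. ∎

**Theorem 2.** *For every $k\ge2$, there is a constant $C_k$ with the following property. For every integer $H\ge4$, there are $k$-equivalent sequences $\eta_0,\dots,\eta_m$ and $\xi_0,\dots,\xi_m$, with $m\le H^{4H}$, that start at $0$ and are bounded by $10$ in absolute value, such that $(\eta_i)$ is a martingale and*
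$$
\mathbf P\{\eta_m\ne0\}\le\frac{C_k}H,\qquad \mathbf P\Big\{\max_i\xi_i\ge1\Big\}\ge1-\frac{C_k}H .
$$

*Proof.* Put $m=\ell_1$. Iterating Lemma 5 gives $\pi_1\equiv\Sigma+R$, where
$$
\Sigma=\mathcal A_1\cdots\mathcal A_{H-1}\pi_H,\qquad R=\sum_{j=1}^{H-1}\mathcal A_1\cdots\mathcal A_{j-1}R_j .
$$
The measure $\Sigma$ is positive and has mass $(1-\delta)^{H-1}\ge1-1/H$. Every word that it charges contains the letter $H$ and ends in $0$.

By (7), $c_0(|R|)\le(1+1/N)^{2H}\Gamma_k/H\le2\Gamma_k/H$. Together with Lemma 4, this gives a martingale law $P$, started at $0$, such that
$$
\pi_1+|R|\le\lambda P,\qquad \lambda=1+(2\Gamma_k+1)/H .
$$
Define
$$
Q=P+\lambda^{-1}(\Sigma+R-\pi_1).
$$
Then $Q\equiv P$ and $\lambda Q\ge\Sigma+R+|R|\ge\Sigma$. So $Q$ is a probability law. Under $Q$, the words that contain $H$ and end in $0$ have probability at least $(1-1/H)/\lambda\ge1-C_k/H$, where $C_k=2\Gamma_k+2$.

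Let $(H\eta_i)_{i\ge1}$ have the law $P$, and let $(H\xi_i)_{i\ge1}$ have the law $Q$. Since $\eta_m$ and $\xi_m$ have the same distribution, both inequalities follow. ∎

**Remark 1.** For the martingale itself, Doob's inequality gives $\mathbf P\{\max_i\eta_i\ge1\}\le10C_k/H$.

## 5 Lower bounds for the distribution of deviations

For $k=2$, a stronger example exists. It uses a Poisson version of the log-fractional stable process of Kasahara, Maejima, and Vervaat [7], each of whose increments is distributed as that of a Lévy process.

**Lemma 6.** *There is an absolute constant $c>0$ with the following property. For all large $m$, there are 2-equivalent sequences $\eta_0,\dots,\eta_{m+1}$ and $\xi_0,\dots,\xi_{m+1}$ that start at $0$ and are bounded by $100$ in absolute value, such that $(\eta_i)$ is a martingale and*
$$
\mathbf P\Big\{\max_i|\xi_i|\ge1\Big\}\ge c\,\ln^2m\cdot\mathbf P\{\eta_{m+1}\ne0\}>0 .
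$$

*Proof. Step 1: a process on the circle.* Give the points $u$ of a unit-rate Poisson process on $\mathbb R$ independent symmetric signs $e_u$, and put
$$
Z(t)=\sum_ue_u\ln|1-t/u|,\qquad0\le t\le1 .
$$
The series converges in $L_2$, because $\kappa=\int_{\mathbb R}\ln^2|1-1/w|\,dw$ is finite. For $s<t$, the substitution $u=s+(t-s)w$ gives
$$
\mathbf Ee^{iy(Z(t)-Z(s))}=\exp\Big(-(t-s)\int_{\mathbb R}\big(1-\cos(y\ln|1-1/w|)\big)\,dw\Big).
$$
Thus each increment of $Z$ has the law of the corresponding increment of a symmetric Lévy process $\Lambda$ with $\mathbf E\Lambda(1)^2=\kappa$.

Let $\Theta$ be uniform on $\mathbb R/\mathbb Z$ and let $\Lambda'$ be a copy of $\Lambda$. Take $\Theta,Z,\Lambda,\Lambda'$ independent, and put $\varepsilon=1/\ln m$. The circle-valued processes $\Theta+\varepsilon Z$ and $\Theta+\varepsilon\Lambda$ are 2-equivalent. Indeed, for both of them the position at time $s$ is uniform and independent of the increment over $[s,t]$.

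If $[1/3,2/3]$ contains exactly one Poisson point $u$, let $\sigma$ be the first multiple of $1/m$ that is at least $u+m^{-1/2}$. Otherwise put $\sigma=1$. The first case has probability $e^{-1/3}/3$. In that case, $\ln|1-\sigma/u|=-\frac12\ln m+O(1)$, and the rest of the series for $Z(\sigma)$ has conditional second moment at most $\kappa$. So, conditionally on the first case, $\varepsilon Z(\sigma)+\varepsilon\Lambda'(1-\sigma)$ tends in probability to $1/2$ modulo $1$.

Let $f$ be the function on the circle that equals $1$ on $[-1/5,1/5]$, equals $0$ on $J=[2/5,3/5]$, and is linear between these arcs. Since $e^{-1/3}/15>1/25$, for large $m$ we have
$$
\mathbf P\big\{\Theta\in J,\ f\big(\Theta+\varepsilon Z(\sigma)+\varepsilon\Lambda'(1-\sigma)\big)=1\big\}\ge\tfrac1{25}. \tag{8}
$$

*Step 2: a product of circles.* Take $d=\lfloor(1024\kappa\varepsilon^2)^{-1}\rfloor$ independent copies of these objects, and denote the resulting vectors by bold letters. Put $F(\boldsymbol\theta)=\prod_{j=1}^df(\theta_j)$, and let $F_j$ be the product with the $j$th factor omitted. Set
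$$
W=F_1(\boldsymbol\Theta),\qquad W'=F_1(\boldsymbol\Theta+\varepsilon\boldsymbol\Lambda(1)),\qquad b=\mathbf Ef(\Theta)^2\in[2/5,1).
$$
Since $f$ is 5-Lipschitz,
$$
\mathbf Ef(\Theta)f(\Theta+\varepsilon\Lambda(1))\ge b-\tfrac{25}2\kappa\varepsilon^2\ge b(1-32\kappa\varepsilon^2).
$$
Hence $\mathbf EWW'\ge\frac{31}{32}b^{d-1}$, while $\mathbf EW^2=\mathbf EW'^2=b^{d-1}$. It follows that $\|W-W'\|_2\le\|W\|_2/4$, and so
$$
\mathbf E\min\{W,W'\}^2\ge\tfrac12b^{d-1}. \tag{9}
$$

For $0<\lambda<1$ and $t\in\{0,1/m,\dots,1\}$, put $h_\lambda(t,\boldsymbol\theta)=\mathbf P\{F(\boldsymbol\theta+\varepsilon\boldsymbol\Lambda'(1-t))>\lambda\}$ and
$$
\eta^\lambda(t)=h_\lambda\big(t,\boldsymbol\Theta+\varepsilon\boldsymbol\Lambda(t)\big),\qquad \xi^\lambda(t)=h_\lambda\big(t,\boldsymbol\Theta+\varepsilon\mathbf Z(t)\big).
$$
These sequences are 2-equivalent and take values in $[0,1]$. The first is a martingale, and its last term is the indicator of an event of probability $p(\lambda)=\mathbf P\{F(\boldsymbol\Theta)>\lambda\}>0$.

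*Step 3: the choice of $\lambda$.* The events $A_j=\{\Theta_j\in J,\ F_j(\boldsymbol\Theta)>\lambda\}$, $1\le j\le d$, are disjoint, because $f$ vanishes on $J$. Condition on all objects of the $j$th copy. The pairs $(\Theta_l,\ Z_l(\sigma_j)+\Lambda_l'(1-\sigma_j))$, $l\ne j$, are then independent and distributed as $(\Theta,\Lambda(1))$. So (8) gives
$$
\mathbf E\,\xi^\lambda(\sigma_j)\mathbf 1_{A_j}\ge\tfrac1{25}\mathbf P\{\min\{W,W'\}>\lambda\}.
$$
Put $q(\lambda)=\mathbf P\{\max_t\xi^\lambda(t)\ge1/100\}$. Since $\xi^\lambda\le1$ and $\mathbf P(A_j)\le\mathbf P\{W>\lambda\}$, summation over $j$ yields
$$
q(\lambda)\ge d\Big(\tfrac1{25}\mathbf P\{\min\{W,W'\}>\lambda\}-\tfrac1{100}\mathbf P\{W>\lambda\}\Big).
$$
By (9),
$$
\int_0^12\lambda q(\lambda)\,d\lambda\ge\frac d{100}b^{d-1}>\frac d{100}b^d=\frac d{100}\int_0^12\lambda p(\lambda)\,d\lambda .
$$
Hence $q(\lambda)\ge d\,p(\lambda)/100$ for some $\lambda$. For this $\lambda$, multiply both sequences by $100$ and by an independent symmetric sign, and insert an initial term $0$. ∎

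**Theorem 3.** *Let $k\ge2$. There are $c=c(k,\tau T)>0$ and $n_0=n_0(k)$ such that the following holds for every $N$-function $U$ and every $n\ge n_0$.*

*a) For each $x>0$, there is $X\in\mathcal O_k$ with $\|X(0)\|_U\le1$ and*
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\ge c\,\min\Big\{1,\ \frac{\ln n}{\ln\ln n}\cdot\frac1{U(20x)}\Big\}.
$$

*b) For each sufficiently large $x$, depending on $n$ and $U$, there is $X\in\mathcal O_2$ with $\|X(0)\|_U\le1$ and*
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\ge\frac{c\,\ln^2n}{U(200x)} .
$$

*Proof.* For a), take the sequences of Theorem 2 with $H=\lfloor\ln n/(5\ln\ln n)\rfloor$, and put $a=10$ and $p=C_k/H$. Note that $H^{4H}\le n^{4/5}$. For b), take the sequences of Lemma 6 with $m=\lfloor n/3\rfloor$, and put $a=100$ and $p=\mathbf P\{\eta_{m+1}\ne0\}$. In both cases, the last index $\ell$ is at most $n/2-1$ for large $n$.

Let $\chi$ be an independent Bernoulli variable with mean $\min\{1,1/(pU(2ax))\}$. Put
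$$
M(t)=2x\chi\,\eta_{\min\{\ell,\lfloor nt/T\rfloor\}},\qquad M'(t)=2x\chi\,\xi_{\min\{\ell,\lfloor nt/T\rfloor\}} .
$$
By Jensen's inequality, $\mathbf EU(M(t))\le\mathbf EU(2x\chi\eta_\ell)\le1$. By Lemma 1, the process $X=\widehat{M'}$ belongs to $\mathcal O_k$ in case a) and to $\mathcal O_2$ in case b), and $\|X(0)\|_U\le1$.

With probability $\frac12\tau Te^{-\tau T}$, the clock has exactly one point $g$ in $[0,T]$, and $g\le T/2$. On this event, the values of $X$ at the $\ell+1$ grid points starting from the index $\lceil ng/T\rceil$ form a copy of $(2x\chi\xi_i)_{i=0}^\ell$. The first of them is zero. If another has absolute value at least $2x$, then $\mathcal D_n(X)\ge x$. Therefore
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\ge\tfrac12\tau Te^{-\tau T}\min\Big\{1,\frac1{pU(2ax)}\Big\}\,\mathbf P\Big\{\max_i|\xi_i|\ge1\Big\}.
$$
In case a), the last probability is at least $1/2$ for large $n$. In case b), take $x$ with $pU(200x)\ge1$ and apply Lemma 6. ∎

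**Corollary 1.** *Let $q>1$, and let $B_k(n)$ be the least $B$ such that*
$$
\mathbf P\{\mathcal D_n(X)\ge x\}\le B\,x^{-q}\,\mathbf E|X(0)|^q
$$
*for all $X\in\mathcal O_k$ and $x>0$. Then, for large $n$,*
$$
c\ln^2n\le B_2(n)\le C\ln^2n,\qquad c\,\frac{\ln n}{\ln\ln n}\le B_k(n)\le C\ln n\quad(k\ge3),
$$
*where $c,C>0$ depend only on $k$, $q$ and $\tau T$.*

*Proof.* Apply Theorems 1 and 3 with $U(x)=|x|^q$. ∎

In exponential Orlicz spaces, the two theorems determine the order of the expected deviation.

**Corollary 2.** *Let $U(x)=e^{|x|^\alpha}-1$ with $\alpha>1$, and fix $k\ge2$. As $n\to\infty$, the supremum of $\mathbf E\mathcal D_n(X)$ over all $X\in\mathcal O_k$ with $\|X(0)\|_U\le1$ has order $(\ln\ln n)^{1/\alpha}$.*

*Proof.* For the upper bound, integrate the minimum of $1$ and the estimate of Theorem 1. For the lower bound, apply Theorem 3 a) with $U(20x)=\ln n/\ln\ln n$. ∎

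## 6 Example of an unbounded process from the class $\mathcal O_k$

**Theorem 4.** *For every $k\ge2$ and every $N$-function $U$, there is a process $X\in\mathcal O_k$ with covariance $e^{-\tau|t-s|}$ that belongs to $L_U(\Omega)$, is continuous in the norm $\|\cdot\|_U$, and with probability one satisfies*
$$
\sup_{t\in I\cap\mathbb Q}X(t)=\infty\quad\text{for every nonempty open interval } I .
$$

*Proof.* Let $I_1,I_2,\dots$ list the nonempty intervals $[u,v)\subset(0,\infty)$ with rational endpoints, each infinitely often. For every $j$, take a pair $(\eta^j,\xi^j)$ from Theorem 2, independently for different $j$.

Divide $I_j$ into equal half-open intervals, one for each term of $\eta^j$. Let $M_j$ vanish before $I_j$, take the successive values of $j\eta^j$ on these intervals, and keep its last value afterwards. Define $M_j'$ from $j\xi^j$ in the same way.

The last value of $M_j$ is bounded by $10j$ and vanishes outside an event of probability at most $C_k/H$. So we can choose $H=H_j$ such that
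$$
\sup_t\big(\|M_j(t)\|_U+\|M_j(t)\|_2\big)\le2^{-j},\qquad \mathbf P\Big\{\sup_{I_j}M_j'<j\Big\}\le2^{-j}.
$$

By Doob's inequality, $M=\sum_jM_j$ converges uniformly with probability one. It is a càdlàg martingale, bounded in $L_2$ and in $L_U$. Put $M'(t)=\sum_jM_j'(t)$ where this series converges, and $M'(t)=0$ elsewhere. For each fixed $t$, the series converges almost surely. So $M'$ is jointly measurable and, by independence, $k$-equivalent to $M$.

Let $D$ be a countable dense subset of $(0,\infty)$. Choose $s_j\in D\cap I_j$, as a function of $\xi^j$ alone, at which $M_j'$ attains its maximum over $I_j$. By independence, $\mathbf E|M'(s_j)-M_j'(s_j)|\le1$. Therefore
$$
\mathbf P\Big\{\sup_{D\cap I_j}M'<\frac j2\Big\}\le2^{-j}+\frac2j .
$$
Each interval occurs infinitely often in the list. Hence, with probability one, $M'$ is unbounded above on the part of $D$ in every interval.

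Put $X=\widehat{M'}$. By Lemma 1, $X$ belongs to $\mathcal O_k$ and to $L_U(\Omega)$. Given the clock, every open interval has a subinterval on which $g(t)$ equals a constant $g$. The preceding paragraph, with $D=(\mathbb Q-g)\cap(0,\infty)$, gives the required unboundedness.

With a common clock, $\widehat M=\sum_j\widehat{M_j}$ and $\|\widehat{M_j}(t)\|_U\le2^{-j}$. Each summand is bounded, stationary and right-continuous, and hence continuous in $\|\cdot\|_U$. The same then holds for $\widehat M$ and, by 2-equivalence, for $X$. Finally, unboundedness implies $\mathbf EX(0)^2>0$, and we normalize the variance to one. ∎

**Remark 2.** A separable modification of $X$ satisfies the hypotheses of [15, Theorem 5]. In the notation of that paper, take $f=0$, $\delta(y)=y$, $\beta_1=1/4$, $\beta_2=9/10$ and $\alpha=3$. Its supremum is infinite, so that theorem does not hold as stated. In its proof, an upper bound for $d_f$ is inserted into the negative power $d_f^{2(1-\alpha)}$. Since $d_f^2(u,v)$ has order $|u-v|$, the quantity $\Delta_2$ is finite only for $\alpha<2$, whereas $D_{p,2}$ is finite only for $\alpha>2$. This remark concerns only that application, and not the general estimates of [15].
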